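\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode,float}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}{Definition}

\title{Convex Envelopes of Univariate Polynomials in Nearly Linear Bit Complexity via a Tree of Bitangents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Global optimization over polynomial Kolmogorov--Arnold Networks requires convex envelopes of univariate polynomials, recomputed whenever the variable bounds change. For degree $n$, precision $\epsilon$ and derivative bound $\mathcal L$, the Continuous Graham Scan of Li et al.\ takes $O(n^2\log(1/\epsilon)\log(\mathcal L/\epsilon))$ arithmetic operations after a root-finding step. We give a deterministic algorithm that takes $\Ot(n(\tau+\log(1/\epsilon)))$ \emph{bit} operations, root finding included, where $2^\tau$ bounds the coefficients in the monomial or Chebyshev basis. This is optimal up to logarithmic factors. Counted in arithmetic operations, the cost is $n\cdot\polylog(n+\log(\mathcal L/\epsilon))$. The output is a convex underestimator whose values and slopes are within $\epsilon$ of those of the envelope. All rounding errors are accounted for, and no root separation is assumed. The same data structure returns supporting lines of the envelope over subintervals from a polylogarithmic number of polynomial evaluations. For integer polynomials it also identifies the bitangents of the envelope exactly, ties included, in $\Ot(n^4\tau)$ bit operations.

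\section{Introduction}

A spatial branch-and-bound method builds a convex relaxation at every node of its search tree, so the cost of convexification is paid many times. For separable models the basic task is to compute the convex envelope of a function of one variable. Kolmogorov--Arnold Networks (KANs) \cite{kan} are a recent example, since each of their layers is a sum of univariate functions. Li, Ovalle, Poczos, Laird, Grossmann and Pe\~na \cite{li} studied KANs with polynomial components. They found that relaxations built from the envelopes of the components can be much tighter than the root relaxations of general-purpose solvers.

Univariate envelopes have been used in global optimization since McCormick \cite{mccormick}. Gounaris and Floudas \cite{gf} convexify a function piecewise by quadratic perturbations and join the pieces by common tangents. In computational geometry, Sch\"affer and Van Wyk \cite{svw} and Bajaj and Kim \cite{bk} compute hulls of curved objects in time linear in the number of pieces, with a common tangent treated as a primitive or charged a polynomial in the degree. The methods of \cite{ekh,krt} for rational curves obtain bitangents from bivariate polynomial systems. For degree $n$ and bit size $\tau$, the general solver of \cite{ks} handles such a system in $\Ot(n^6+n^5\tau)$ bit operations.

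For the graph of a polynomial $p$, the best bound known to us is that of the Continuous Graham Scan \cite[Theorem 11]{li}. It processes the convexity intervals of $p$ with a stack and finds each bitangent by two nested bisections. If $|p'|\le\mathcal L$, it takes
\[
O\big(n^2\log(1/\epsilon)\log(\mathcal L/\epsilon)\big)
\]
arithmetic operations once the real roots of $p''$ are known. In \cite{li} these roots are obtained at a cost cubic in $n$, and the analysis treats intermediate approximations as accurate.

Faster subroutines alone do not make this bound nearly linear. The scan is sequential, so its evaluations of $p$ are not available as a batch. The nested bisections use quadratically many evaluations in the number of bits. Newton's method is not an immediate substitute, because $p''$ can vary by exponential factors on a convexity interval. Finally, the roots of $p''$ can be clustered and very sensitive to the coefficients.

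In this work we remove these obstacles. Let $2^\tau$ bound the coefficient norm of $p$, let $\epsilon=2^{-b}$, and let $m=\Theta(\tau+b+\log n)$. Our main result, Theorem~\ref{thm:main}, computes the envelope over $[-1,1]$ to accuracy $\epsilon$, in value and in slope, in
\[
\Ot(nm)\ \text{ bit operations.}
\]
Up to logarithmic factors this is the cost of reading the input (Remark~\ref{rem:lower}). In arithmetic operations, the dependence on the degree drops from quadratic to nearly linear, and the dependence on the precision drops from $\log^2(1/\epsilon)$ to a power of $\log\log(1/\epsilon)$ (Corollary~\ref{cor:arith}). After this computation, a supporting line of the envelope over a subinterval costs $\Ot(m\min(n,m))$ bit operations (Theorem~\ref{thm:query}). For integer polynomials, the exact list of bitangents costs $\Ot(n^4\tau)$ (Theorem~\ref{thm:exact}).

Several ingredients come from earlier work. The description of a bitangent as the crossing of two convex conjugates is \cite[Lemma 4]{li}. Storing common tangents in a balanced tree is due to Overmars and van Leeuwen \cite{ovl}, and we search this tree in the manner of Megiddo's parametric search \cite{megiddo}. Local models of low degree, perturbed and then factored by Pan's algorithm \cite{pan}, follow Moroz \cite{moroz}, whose multipoint evaluation we also use. Combining subdivision with Newton steps is standard in root finding; see \cite{sm}. Our main new step is to use the approximate factorization of $p''$ to control the \emph{relative variation of the curvature}. This gives polynomially many cells, never listed explicitly, on which Newton's method for a bitangent converges quadratically from any starting point.

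Section~\ref{sec:back} fixes the model and collects preliminaries. Section~\ref{sec:alg} develops the algorithm and proves the main theorem. Section~\ref{sec:sub} treats subintervals and polynomial KANs, Section~\ref{sec:exact} treats exact computation, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

We first describe the input and the results that we quote. We then show how the derivative of an envelope behaves under perturbation and under merging of domains.

\subsection{Assumptions}\label{sec:assume}

The input consists of integers $n\ge3$, $\tau\ge0$, $b\ge1$ and a real polynomial
\[
p=\sum_{j=0}^n c_jB_j,\qquad \sum_j|c_j|\le2^\tau,
\]
where $(B_j)$ is either the monomial basis or the Chebyshev basis $(T_j)$. The domain is $[-1,1]$. We put
\[
\epsilon=2^{-b},\qquad m=\tau+b+4\lceil\log n\rceil+5,\qquad \mu=2^{-m},
\]
with logarithms in base two. The coefficients are dyadic numbers of $O(m)$ bits. By Lemma~\ref{lem:slope}(b) below, truncating longer coefficients has a negligible effect on the envelope and its slope. We count bit operations on a random access machine, and $\Ot$ hides factors polylogarithmic in $n$ and $m$.

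In the constructions and proofs of Sections~\ref{sec:back}--\ref{sec:sub} we divide $p$ by $2^{\tau+4\lceil\log n\rceil}$. The target accuracy then becomes $32\mu$, and Markov's inequality gives $|p|,|p'|,|p''|\le1$ on $[-1,1]$. We work with
\[
f(x):=p(x)+\mu x^2/2,\qquad\text{so that}\quad |f'|,|f''|\le2\ \text{ on }[-1,1].
\]
Theorems~\ref{thm:main} and~\ref{thm:query} are stated in the original scale, in which $f=p+\epsilon x^2/64$.

An \emph{evaluation} is the computation of $p$, $p'$ or $p''$ (and hence of $f$, $f'$ or $f''$) at a point of $[-1,1]$ with an absolute error prescribed to $O(m)$ bits.

\subsection{Notation}
\begin{enumerate}[(1)]
\item As in \cite{li}, $e_\cI F$ is the largest convex function below $F$ on $\cI=[l,u]$. Derivatives of convex functions are right derivatives, taken on $[l,u)$.
\item For sets, $Y\le Z$ means $y\le z$ for all $y\in Y$ and $z\in Z$, and $Y<Z$ is the strict version. An interval $C$ has length $|C|$, and $\Pi_C$ is the projection onto it.
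\item For $F$ continuous on a compact set $Y$, let $F_Y^*(s)=\max_{x\in Y}(sx-F(x))$, and let $\xi_{F,Y}(s)$ be the smallest maximizer, which is nondecreasing in $s$. Put
\[
\Gamma_{F,Y}(x)=\sup\{s:\xi_{F,Y}(s)\le x\}\in[-\infty,+\infty].
\]
When $F=f$ we write $\xi_Y$ and $\Gamma_Y$.
\item $\|Q\|_1$ is the sum of the absolute values of the monomial coefficients of $Q$.
\end{enumerate}

\subsection{Known Results on Polynomials}\label{sec:known}

Suppose that $Q$ has complex coefficients and degree at most $d$, and that $|Q|\le1$ on $[-1,1]$. Markov's inequality states that $|Q'|\le d^2$ on $[-1,1]$. Bernstein's inequality states that $|Q(z)|\le e^{dy}$ whenever $|z-1|+|z+1|\le2\cosh y$ with $y\ge0$. We also use two deterministic algorithms.
\begin{enumerate}
\item[(M)] (Moroz \cite[Theorem 2]{moroz}.) If $\deg Q\le d$ and $\|Q\|_1\le2^k$, the values of $Q$ at $d$ points of the unit disk can be computed within $2^{-k}$ in $\Ot(dk)$ bit operations.
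\item[(P)] (Pan \cite[Theorem 2.1.1]{pan}; see also \cite[Theorem 2]{msw}.) Let $Q$ have degree $d$, leading coefficient $a$, and all its roots in the unit disk, and let $k\ge d\log d$. Complex dyadic numbers $z_j$ of $O(k)$ bits with $\|Q-a\prod_{j=1}^d(z-z_j)\|_1\le2^{-k}\|Q\|_1$ can be computed in $d\cdot\polylog(dk)$ arithmetic operations and $\Ot(dk)$ bit operations.
\end{enumerate}
By (M), \emph{a batch of $O(n)$ evaluations costs $\Ot(nm)$}. In the monomial basis this is immediate. In the Chebyshev basis, the coefficients of $p'$ and $p''$ follow from the usual recurrence in $O(n)$ operations. We then use $\sum_j c_jT_j(x)=\operatorname{Re}\sum_j c_jz^j$ with $z=x+i\sqrt{1-x^2}$, rounded toward zero to $O(m)$ bits.

\subsection{Motivation: Convex Envelopes and Their Slopes}

The list of bitangents of an envelope can change under an arbitrarily small perturbation, but the derivative of the envelope is stable. We therefore approximate the derivative by a nondecreasing function and integrate, which yields a convex function whatever the rounding errors are. Part (b) of the next lemma is a form of the order-preserving property of isotonic regression \cite{rwd}. The monotonicity in part (c) is a quantitative form of \cite[Lemma 4]{li}.

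\begin{lemma}\label{lem:slope}
Let $\cI=[l,u]\subseteq[-1,1]$.
\begin{enumerate}[(a)]
\item If $F$ is continuous on $\cI$, then $\Gamma_{F,\cI}=(e_\cI F)'$ on $[l,u)$.
\item If $F_1,F_2$ are Lipschitz and $|F_1'-F_2'|\le\eta$ almost everywhere, then $|(e_\cI F_1)'-(e_\cI F_2)'|\le\eta$.
\item Let $Y\le Z$ be compact subsets of $[-1,1]$ and let $\psi=f_Z^*-f_Y^*$. Then $\psi(-2)\le0\le\psi(2)$, and all difference quotients of $\psi$ lie in $[\dist(Y,Z),2]$. If $Y<Z$, then $\psi$ has a unique zero $\sigma^*$, and
\begin{equation}\label{eq:merge}
\Gamma_{Y\cup Z}=\max\{\min\{\Gamma_Y,\sigma^*\},\Gamma_Z\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maximizers of $sy-e_\cI F(y)$ form the convex hull of the maximizers of $sy-F(y)$, so the smallest ones agree. By concavity, this smallest maximizer is at most $x$ exactly when $s\le(e_\cI F)'(x)$.

(b) Put $F_3=F_2+\eta x$. Since $F_3-F_1$ is nondecreasing, no point to the right of $\xi_{F_1,\cI}(s)$ has a larger value of $sy-F_3(y)$ than $\xi_{F_1,\cI}(s)$ has. Hence $\xi_{F_3,\cI}\le\xi_{F_1,\cI}$, and so $\Gamma_{F_1,\cI}\le\Gamma_{F_3,\cI}=\Gamma_{F_2,\cI}+\eta$. Exchange $F_1$ and $F_2$ and apply (a).

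(c) The function $sx-f(x)$ is nonincreasing for $s=-2$ and nondecreasing for $s=2$, which gives the signs. The difference quotients of $f_Y^*$ lie in $[\min Y,\max Y]$, and likewise for $Z$, which gives the bounds on those of $\psi$. If $Y<Z$, then $\xi_{Y\cup Z}(s)$ equals $\xi_Y(s)$ for $s\le\sigma^*$ and $\xi_Z(s)$ for $s>\sigma^*$. For $x<\min Z$ this gives $\Gamma_{Y\cup Z}(x)=\min\{\Gamma_Y(x),\sigma^*\}$, while $\Gamma_Z(x)=-\infty$. For $x\ge\min Z$ it gives $\Gamma_{Y\cup Z}(x)=\max\{\sigma^*,\Gamma_Z(x)\}$, while $\Gamma_Y(x)=+\infty$.
\end{proof}

The number $\sigma^*$ is the slope of the bitangent of $f$ between $Y$ and $Z$. By \eqref{eq:merge}, it is all that is needed to merge two envelopes.

\section{The Bitangent Tree for the Univariate Convex Envelope}\label{sec:alg}

The algorithm has three components, one for each subsection below.
\begin{enumerate}[(i)]
\item Find $O(n)$ arcs on which $f$ is convex with controlled curvature, and outside of which $f$ can be ignored.
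\item Compute the bitangent between two groups of arcs from $O(\log^2(nm))$ evaluations.
\item Merge the arcs along a balanced tree, so that all bitangents on one level share their batches of evaluations.
\end{enumerate}

\subsection{Computing Convex Arcs of a Univariate Polynomial}

The following object takes the place of the convexity intervals used in \cite{li}.

\begin{defn}
A \textbf{skeleton} of $[l,u]$ is a list of compact subintervals $A_0<\dots<A_N$, called \textbf{arcs}, with endpoints in $\mu\Z$ and with $l\in A_0$ and $u\in A_N$. Arcs may be single points. The open intervals between consecutive arcs are called \textbf{gaps}. We require two properties.
\begin{enumerate}
\item[(S1)] On every arc $A=[\alpha,\beta]$ with $\alpha<\beta$,
\[
f''\ge\mu/2\quad\text{and}\quad |f'''|\le16n^2f''/\rho_A,\qquad\text{where }\rho_A(x):=\mu+\min\{x-\alpha,\beta-x\}.
\]
\item[(S2)] On every gap $(a,a')$ we have $(a'-a)f''\le4\mu$.
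\end{enumerate}
\end{defn}

Applying (P) to $p''$ directly would cost at least $n^2$ even at low precision. We first reduce the degree to $O(m)$.

\begin{lemma}[Local models]\label{lem:local}
Let $q\in\{p,p',p''\}$ and let $k$ be an integer with $m\le k=O(m)$. In $\Ot(nm)$ bit operations one can divide $[-1,1]$ into $2K$ intervals $[c-r,c+r]$ and compute, for each of them, a real polynomial $h$ of degree at most $d$, with dyadic coefficients of $O(m)$ bits, such that
\[
|q(c+rt)-h(t)|\le2^{-k}\qquad(-1\le t\le1).
\]
Here $d<2n$, $d=O(m)$ and $Kd=O(n)$.
\end{lemma}
\begin{proof}
Let $K\ge1$ and $d$ be the least powers of two with $K\ge n/k$ and $d\ge\min\{n,8k\}$. They satisfy the stated bounds. Cut $[-1,1]$ at the points $\pm(1-j^2/K^2)$ for $0\le j\le K$. The interval between indices $j$ and $j+1$ has $r=(2j+1)/(2K^2)$ and $1-|c|=(j^2+(j+1)^2)/(2K^2)\ge K^2r^2$.

For $y>0$ and complex $w$ we have $|y+w|\le y+\operatorname{Re}w+|w|^2/(2y)$. Thus, for $z=c+w$ with $|w|\le4r$,
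\[
|1-z|+|1+z|\le2+\frac{|w|^2}{1-|c|}\le2+\frac{16}{K^2}\le2\cosh\frac4K .
\]
Bernstein's inequality gives $|q(c+rt)|\le e^{4n/K}\le2^{6k}$ for complex $|t|\le4$. By Cauchy's estimates, the Taylor polynomial of degree $d$ has error at most $2^{6k}4^{-d}/3$ on $[-1,1]$.

Now interpolate $q(c+rt)$ at $t_j=-1+2j/d$ for $0\le j\le d$. The $j$th Lagrange polynomial is bounded by $\binom dj$ on $[-1,1]$, so the interpolation operator has norm at most $2^d$. If $d\ge n$, the interpolation is exact. Otherwise $d\ge8k$, and the error is at most $(1+2^d)2^{6k}4^{-d}/3\le2^{-2k}$. Using values $y_j$ with error $2^{-d-2k}$ adds at most $2^{-2k}$, and so does rounding the coefficients to $O(m)$ fractional bits. The total error is at most $2^{-k}$. Since $|h|\le2$ on $[-1,1]$, Bernstein's inequality on the unit disk bounds the coefficients of $h$ by $2\cdot3^d$.

The values $y_j$ for all the intervals form one batch of $O(n)$ evaluations. In the variable $v=dt/2$, the interpolant multiplied by $d!$ is
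\[
\sum_{j=0}^d(-1)^{d-j}\binom dj y_j\prod_{i\ne j}(v+d/2-i).
\]
A subproduct tree computes this sum exactly with numbers of $O(m+d\log d)$ bits, at cost $\Ot(dm)$ \cite[Chapter 10]{vzgg}. There are $2K$ intervals, so the total is $\Ot(nm)$.
\end{proof}

An approximate factorization of a local model need not be real, and its roots need not be close to those of $p''$. The next proof shows that the real parts of these roots are nevertheless suitable cut points.

\begin{theorem}\label{thm:skeleton}
A skeleton of $[-1,1]$ with $O(n)$ arcs can be computed in $\Ot(nm)$ bit operations.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:local} to $p''$ with $k=m+3$. Fix one interval $[c-r,c+r]$ with model $h$, and write $V(t)=p''(c+rt)$, so that $|V-h|\le\mu/8$ on $[-1,1]$.

\textbf{Factorization.} Put $\theta=2^{-2d-5}\mu$ and $U(t)=h(t)+\theta t^{2d}$. A root $t$ of $U$ with $|t|>1$ satisfies $|t|^d\le\|h\|_1/\theta$. Hence all roots lie in $|t|\le R$, where $R\ge1$ is the least power of two with $R^d\ge\|h\|_1/\theta$. Note that $R^d=2^{O(m)}$. Apply (P) to $U(Rt)$ with precision $O(m+d\log d)$ and scale back. At cost $\Ot(dm)$ this gives
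\[
H(t)=\theta\prod_{j=1}^{2d}(t-z_j)\qquad\text{with}\qquad\|U-H\|_1\le\theta .
\]
On $[-1,1]$ we have $|U-H|\le\theta$, $|V-U|\le\mu/4$ and $|V-H|\le\mu/4$.

Cut $[-1,1]$ at those numbers $\operatorname{Re}z_j$ that lie in it. For a resulting piece $J$ and $t\in J$, let $\Delta(t)\le1$ be the distance from $t$ to the nearer end of $J$. Then
\begin{equation}\label{eq:far}
|t-z_j|\ge\Delta(t)\qquad\text{for all }j.
\end{equation}
Compute $U$ within $\theta$ at the midpoint $t_0$ of each piece, which costs $\Ot(dm)$ in total by (M). Call the piece \emph{positive} if the computed value is at least $0$, and \emph{negative} otherwise.

\textbf{Claim.} $U\ge-\mu/8$ on a positive piece, and $U\le\mu/8$ on a negative piece.

Suppose that $J$ is positive and that $U(t)<-\mu/8$ for some $t\in J$. Since $U(t_0)\ge-\theta$, some $w$ between $t$ and $t_0$ has $U(w)=-\theta$, and hence $|H(w)|\le2\theta$. Because $t_0$ is the midpoint, $|t-w|\le\Delta(w)$. So \eqref{eq:far} gives $|t-z_j|\le2|w-z_j|$ for every $j$. It follows that $|H(t)|\le2^{2d+1}\theta=\mu/16$ and $|U(t)|\le\mu/8$, a contradiction. The negative case is symmetric, and the claim is proved.

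\textbf{Curvature.} We have $f''(c+rt)=V(t)+\mu$. By the claim, $f''\le3\mu/2$ on negative pieces. On positive pieces $V\ge-\mu/2$, so $f''\ge\mu/2$, $|V|\le f''$ and $|H|\le2f''$. Inequality \eqref{eq:far} gives $|H'|\le2d|H|/\Delta$. The polynomial $V-H$ has degree less than $4n$, so Markov's inequality gives $|V'-H'|\le4n^2\mu$. Therefore, inside a positive piece,
\[
r|f'''|=|V'|\le\frac{4df''}{\Delta}+8n^2f''\le\frac{16n^2f''}{\Delta}.
\]
Here $r\Delta$ is the distance to the nearer end of the piece in the variable $x$.

\textbf{Arcs.} In the variable $x$, the pieces from all the local models divide $[-1,1]$ into $O(Kd)=O(n)$ intervals. Write $\hat a=\mu\lfloor a/\mu\rfloor$, and make $\{\hat a\}$ an arc for every endpoint $a$ of a piece. For each piece $[a,a']$ with $\hat a'-\hat a\ge3\mu$, consider
\[
[\hat a+2\mu,\ \hat a'-\mu]\subseteq[a+\mu,\ a'-\mu].
\]
If the piece is positive, make this interval an arc. If it is negative, make its endpoints arcs. The inclusion and the curvature bound give (S1). A gap either has length at most $2\mu$, and $f''\le2$ on it, or has length at most $2$ and lies in a negative piece. This gives (S2).
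\end{proof}

\subsection{Computation of Bitangents by Newton's Method}

\paragraph{Cells.} Let $A$ be an arc that is not a point. Cut it at its midpoint and at the points where $\rho_A/\mu$ is a power of two. This gives $O(m)$ intervals, each no longer than the minimum of $\rho_A$ on it. Divide each of them into $2^{\lceil\log(64n^2)\rceil}$ equal \emph{cells}. The arc has $O(n^2m)$ cells. We never list them, since any endpoint of a cell can be computed from its index in $\Ot(m)$ bit operations.

On a cell $C$ we have $\rho_A\ge64n^2|C|$, so (S1) gives $|(\ln f'')'|\le1/(4|C|)$. Also, distinct arcs are at least $\mu$ apart, so every $x\in A$ is at distance at least $\rho_A(x)$ from any other arc $A'$. Consequently
\begin{equation}\label{eq:cell}
\left|\frac{f''(x)}{f''(y)}-1\right|\le\frac{|x-y|}{2|C|}\quad(x,y\in C),\qquad\qquad\dist(C,A')\ge64|C|.
\end{equation}
We use the following form of the classical convergence estimate for Newton's method twice, first for contact points and then for slopes.

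\begin{lemma}\label{lem:newton}
Let $\phi$ be continuously differentiable on a compact interval $W$ of length $w>0$, with $\phi'>0$ and
\begin{equation}\label{eq:newton}
|\phi'(s)/\phi'(t)-1|\le|s-t|/(2w)\qquad(s,t\in W).
\end{equation}
Let $s^*$ minimize $|\phi|$ on $W$. Suppose that $t_0,t_1,\ldots\in W$ and that each $t_{j+1}$ is within $\zeta$ of $\Pi_W(t_j-\phi(t_j)/\phi'(t_j))$. Then $|t_j-s^*|\le4^{1-2^j}w+2\zeta$.
\end{lemma}
\begin{proof}
Whether or not $\phi$ vanishes in $W$, we have $s^*=\Pi_W(s^*-\phi(s^*)/\phi'(t_j))$. The projection is $1$-Lipschitz, so
\[
|t_{j+1}-s^*|\le\left|\int_{s^*}^{t_j}\Big(1-\frac{\phi'(s)}{\phi'(t_j)}\Big)ds\right|+\zeta\le\frac{|t_j-s^*|^2}{4w}+\zeta.
\]
Put $a_j=4^{1-2^j}w$. If $|t_j-s^*|\le a_j+2\zeta$, then $|t_j-s^*|^2\le a_j^2+4w\zeta$, because both $|t_j-s^*|$ and $a_j$ are at most $w$. Since $a_j^2/(4w)=a_{j+1}$, the bound follows by induction.
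\end{proof}

\begin{corollary}\label{cor:cell}
Let $C$ be a cell or a point, and let $s=O(1)$. Then $\xi_C(s)$ and $f_C^*(s)$ can be computed to $O(m)$ bits from $O(\log m)$ evaluations.
\end{corollary}
\begin{proof}
On a cell, $\xi_C(s)$ minimizes $|f'-s|$, and $\phi=f'-s$ satisfies \eqref{eq:newton} by \eqref{eq:cell}. Since $\phi'\ge\mu/2$, two evaluations determine a Newton step to $O(m)$ bits. One further evaluation gives $f_C^*(s)$.
\end{proof}

\paragraph{The tree.} Consider a binary tree whose leaves are the arcs of a skeleton, in order. We call its internal nodes \emph{upper nodes}. Arcs have \emph{level} $0$, and the level of an upper node is one more than the larger level of its children. With $N+1$ the number of arcs in Theorem~\ref{thm:skeleton}, all levels that we use will be at most
\[
\lambda:=3\lceil\log(N+1)\rceil+2.\qquad\text{We put}\quad\delta:=8^{-\lambda}\mu^2/32=2^{-O(m)}.
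\]
Each arc with cell endpoints $x_0<\dots<x_\nu$ is in turn the root of an implicit balanced tree, of depth $O(\log(nm))$, with leaves
\[
\{x_0\},\ [x_0,x_1],\ \dots,\ [x_{\nu-1},x_\nu],\ \{x_\nu\}.
\]
The internal nodes of this tree are the \emph{lower nodes}. There is one for each $x_j$, and it separates the two leaves that meet at $x_j$. From now on, a leaf is a cell or a point.

Let $X_v$ be the union of the leaves below a node $v$. If $v$ has left child $v^-$ and right child $v^+$, put
\[
\psi_v=f^*_{X_{v^+}}-f^*_{X_{v^-}}.
\]
Each internal node $v$ carries an approximate zero $\sigma_v$ of $\psi_v$, and we call $|\psi_v(\sigma_v)|$ its \emph{residual}. All the $\sigma_v$ are multiples of one fixed number $2^{-O(m)}$. A node is \emph{$E$-accurate} if the residuals on every path from it to a leaf sum to at most $E$.

At the lower node of $x_j$, both children contain $x_j$, and $f$ is convex on the arc. Hence $\psi_v(f'(x_j))=0$. Whenever we visit this node, we take for $\sigma_v$ an approximation of $f'(x_j)$ whose error is at most $\delta/2$ divided by the depth of the implicit tree. Since $\psi_v$ is $2$-Lipschitz, every arc is $\delta$-accurate. The approximations need not agree between visits. At upper nodes, $\sigma_v$ is computed once, by Algorithm~\ref{alg:bitan}, and stored.

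A downward path \emph{agrees} with a set $W$ of slopes if it turns left only at nodes $y$ with $W\le\{\sigma_y\}$, and right only at nodes $y$ with $\{\sigma_y\}\le W$.

\begin{lemma}\label{lem:descent}
Let $v$ be $E$-accurate. If a path from $v$ to a leaf $C$ agrees with $W$, then $0\le f^*_{X_v}-f^*_C\le E$ on $W$. In particular, for $s=O(1)$, a number in $[f_{X_v}^*(s)-E-\delta,\ f_{X_v}^*(s)+\delta]$ can be computed from $O(\log(nm))$ evaluations.
\end{lemma}
\begin{proof}
The conjugate at a node $y$ is the maximum of the conjugates at its children. If $s\le\sigma_y$, then $\psi_y(s)\le\psi_y(\sigma_y)$, so passing to the left child loses at most the residual of $y$. The same holds for the right child when $s\ge\sigma_y$. Summing along the path proves the first statement. For the second, follow a path that agrees with $\{s\}$ and apply Corollary~\ref{cor:cell}.
\end{proof}

\begin{algorithm}[H]
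\caption{Bitangent at an Upper Node}\label{alg:bitan}
\begin{algorithmic}
\State \textbf{Input}: an upper node $v$, with $\sigma_y$ known for all upper nodes $y$ below it
\State $W\gets[-2,2]$
\For{each sign $\pm$}
  \State $y\gets v^\pm$
  \While{$y$ is not a leaf}
    \If{$\sigma_y$ is in the interior of $W$}
      \State estimate $\psi_v(\sigma_y)$ by applying Lemma~\ref{lem:descent} to $v^-$ and $v^+$
      \State move the left end of $W$ to $\sigma_y$ if the estimate is negative, and the right end otherwise
    \EndIf
    \State $y\gets y^-$ if $W\le\{\sigma_y\}$, and $y\gets y^+$ otherwise
  \EndWhile
  \State $C^\pm\gets y$
\EndFor
\State $\phi\gets f^*_{C^+}-f^*_{C^-}$
\State \Return $\sigma_v\in W$ within $\delta/2$ of the minimizer of $|\phi|$ on $W$, found by Lemma~\ref{lem:newton}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:bitan}]\label{thm:bitan}
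Suppose that both children of $v$ are $E$-accurate, where $E\ge\delta$. Then Algorithm~\ref{alg:bitan} returns $\sigma_v$ with residual at most $6E$, so that $v$ is $7E$-accurate. It uses $O(\log^2(nm))$ evaluations and $\polylog(nm)$ further operations on numbers of $O(m)$ bits.
\end{theorem}
\begin{proof}
\textbf{The search.} Each estimate of $\psi_v$ has error at most $E+2\delta\le3E$. Since $\psi_v(-2)\le0\le\psi_v(2)$, the interval $W$ always satisfies
\[
\psi_v(\min W)\le3E,\qquad\psi_v(\max W)\ge-3E.
\]
Its length $w$ remains positive. As $W$ only shrinks, both paths agree with the final $W$, and Lemma~\ref{lem:descent} gives $|\phi-\psi_v|\le E$ on it. The function $\phi$ is continuous and increasing, so the minimizer $s^*$ of $|\phi|$ on $W$ has $|\phi(s^*)|\le4E$. Thus $|\psi_v(s^*)|\le5E$, and any point within $\delta/2$ of $s^*$ has residual at most $6E$.

\textbf{The Newton phase.} We verify \eqref{eq:newton}. The maximizer on a leaf is unique, so $\phi'=\xi_{C^+}-\xi_{C^-}$. The two leaves lie in different arcs, so \eqref{eq:cell} gives
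\[
\phi'\ge D:=\dist(C^-,C^+)\ge\max\{\mu,\ 64|C^-|,\ 64|C^+|\}.
\]
Let $C$ be one of the two leaves. If it is a point, then $\xi_C$ is constant. If $C=[x_j,x_{j+1}]$, then the path to $C$ turned right at the lower node of $x_j$ and left at that of $x_{j+1}$. Hence $W\subseteq[f'(x_j)-\delta,\ f'(x_{j+1})+\delta]$, and so $w\le|C|\max_Cf''+2\delta$. The function $\xi_C$ has Lipschitz constant at most $1/\min_Cf''$. By \eqref{eq:cell} and (S1),
\[
\frac{w}{\min_Cf''}\le\frac32|C|+\frac{4\delta}{\mu}\le\frac{3D}{128}+\frac\mu8\le\frac D4 .
\]
Adding the contributions of the two leaves gives $|\phi'(s)-\phi'(t)|\le D|s-t|/(2w)$, which implies \eqref{eq:newton}.

\textbf{Cost.} The search visits $O(\log(nm))$ nodes and uses $O(\log(nm))$ evaluations at each. With $\zeta=\delta/8$, Lemma~\ref{lem:newton} reaches the required accuracy in $O(\log m)$ steps. Since $\phi'\ge\mu$, each step needs $\phi$ and $\phi'$ only to $O(m)$ bits. Corollary~\ref{cor:cell} supplies these from $O(\log m)$ evaluations.
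\end{proof}

\subsection{Assembling the Envelope}

Suppose that Algorithm~\ref{alg:bitan} has been run at all upper nodes of a tree over a skeleton $A_0<\dots<A_N$ of $\cI$. For an arc $A=[\alpha,\beta]$ put $\gamma_A=\Gamma_A$. This function equals $-\infty$ to the left of $\alpha$, equals $f'$ on $[\alpha,\beta)$, and equals $+\infty$ from $\beta$ on. For an upper node, we follow \eqref{eq:merge} and put
\begin{equation}\label{eq:rec}
\gamma_v=\max\{\min\{\gamma_{v^-},\sigma_v\},\gamma_{v^+}\}.
\end{equation}
Let $\gamma$ be the function at the root, and let $X$ be the union of the arcs.

\begin{lemma}\label{lem:assemble}
If the root has level at most $\lambda$, the following hold.
\begin{enumerate}[(a)]
\item The function $\gamma$ is nondecreasing, $|\gamma-(e_\cI p)'|\le4\mu$ on $[l,u)$, and $|f_X^*-p_\cI^*|\le2\mu$.
\item There are $-\infty=s_0\le s_1\le\dots\le s_N\le s_{N+1}=+\infty$ such that
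\begin{equation}\label{eq:gamma}
\gamma(x)=\begin{cases}
s_i&\text{if }\max A_{i-1}\le x<\min A_i,\\
\Pi_{[s_i,s_{i+1}]}\,f'(x)&\text{if }\min A_i\le x<\max A_i.
\end{cases}
\end{equation}
Each $s_i$ is obtained from the stored slopes by $O(\log n)$ comparisons.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Maxima and minima of nondecreasing functions are nondecreasing. By Theorem~\ref{thm:bitan} and induction, a node of level $j$ is $7^j\delta$-accurate, so all residuals are at most $\mu^2$. At an upper node the difference quotients of $\psi_v$ are at least $\mu$. Hence $\sigma_v$ is within $\mu$ of the zero of $\psi_v$. With the exact zeros, \eqref{eq:rec} would produce $\Gamma_X$. Maximum and minimum are $1$-Lipschitz for the maximum norm, so
\[
\Gamma_X-\mu\le\gamma\le\Gamma_X+\mu .
\]

It remains to restore the gaps. Define $\tilde f=f$ on $X$, and on each gap $(a,a')$ define
\[
\tilde f(x)=f(x)+\frac{2\mu}{a'-a}(x-a)(a'-x).
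\]
By (S2), $\tilde f$ is concave on each gap, so the smallest maximizer of $sx-\tilde f(x)$ lies in $X$. Thus $\tilde f_\cI^*=f_X^*$, and $(e_\cI\tilde f)'=\Gamma_X$ on $[l,u)$ by Lemma~\ref{lem:slope}(a). Moreover, $|\tilde f-p|\le2\mu$, and $|\tilde f'-p'|\le3\mu$ almost everywhere. The first bound gives the estimate on the conjugates. The second, with Lemma~\ref{lem:slope}(b), gives the estimate on $\gamma$.

(b) By induction, $\gamma_v=-\infty$ to the left of $X_v$, and $\gamma_v=+\infty$ from $\max X_v$ on. Let $\max A_{i-1}\le x<\min A_{i+1}$, where a condition involving a missing arc is dropped. At each ancestor $v$ of $A_i$, formula \eqref{eq:rec} reduces at $x$ to $\min\{\gamma_{v^-},\sigma_v\}$ if $A_i$ is below $v^-$, and to $\max\{\gamma_{v^+},\sigma_v\}$ otherwise. So $\gamma(x)=\kappa_i(\gamma_{A_i}(x))$, where $\kappa_i$ is a composition of at most $\lambda$ maps of the forms $\min\{\cdot,\sigma\}$ and $\max\{\cdot,\sigma\}$. Such a composition is the projection onto $[\kappa_i(-\infty),\kappa_i(+\infty)]$. The ends of this interval are the values of $\gamma$ on the two sides of $A_i$, and we call them $s_i$ and $s_{i+1}$.
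\end{proof}

\begin{algorithm}[H]
\caption{Convex Envelope by the Bitangent Tree}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: $p$ and $\epsilon$, normalized as in Section~\ref{sec:assume}
\State compute a skeleton $A_0<\dots<A_N$ of $[-1,1]$ and a balanced tree over it
\For{each level $1,2,\dots$ of the tree}
  \State run Algorithm~\ref{alg:bitan} at all nodes of this level in lockstep, batching their evaluations
\EndFor
\State compute $s_1,\dots,s_N$ and a dyadic number $g_0\in[p(-1)-9\mu,\ p(-1)-8\mu]$
\State \Return the arcs, the $s_i$ and $g_0$, which define $g(x)=g_0+\int_{-1}^x\gamma$ through \eqref{eq:gamma}
\end{algorithmic}
\end{algorithm}

We can now prove the main result.

\begin{theorem}[Correctness and complexity of Algorithm~\ref{alg:main}]\label{thm:main}
Let $p$ have degree at most $n$ and coefficient norm at most $2^\tau$ in the monomial or Chebyshev basis. Let $\epsilon=2^{-b}$ and $\cI=[-1,1]$. Algorithm~\ref{alg:main} is deterministic, takes $\Ot(n(\tau+b))$ bit operations, and returns a convex function $g$ with
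\[
e_\cI p-\epsilon\le g\le e_\cI p\qquad\text{and}\qquad|g'-(e_\cI p)'|\le\epsilon .
\]
The function $g$ has $O(n)$ pieces, each of which is affine or equals $p+\epsilon x^2/64$ plus a constant. Their endpoints can be located within $\epsilon$ at the same cost.
\end{theorem}
\begin{proof}
We use the normalized scale, where the target accuracy is $32\mu$. By Lemma~\ref{lem:assemble}, $g$ is convex and $|g'-(e_\cI p)'|\le4\mu$. Since $e_\cI p(-1)=p(-1)$, integration gives $-17\mu\le g-e_\cI p\le0$.

The skeleton costs $\Ot(nm)$ by Theorem~\ref{thm:skeleton}. Each of the $O(\log n)$ levels consists of $O(n)$ independent runs of Algorithm~\ref{alg:bitan}, and each run requests $O(\log^2(nm))$ evaluations in sequence. We serve the $j$th requests of all runs on a level as one batch. There are then $O(\log n\log^2(nm))$ batches, each of cost $\Ot(nm)$. The remaining work is $\Ot(m)$ per upper node. Finally, $\Ot(nm)=\Ot(n(\tau+b))$.

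By \eqref{eq:gamma}, $g$ is affine on each gap. Since $f'$ increases on $A_i$, the function $g$ has at most three pieces there, separated by $\xi_{A_i}(s_i)$ and $\xi_{A_i}(s_{i+1})$; an infinite slope corresponds to an end of the arc. To locate $\xi_{A_i}(s)$, descend from $A_i$ along a path that agrees with $\{s\}$. At the leaf $C$ reached, $|\xi_C(s)-\xi_{A_i}(s)|\le2\delta/\mu\le\mu$, because the slopes at lower nodes have error at most $\delta$ and $f''\ge\mu/2$. We then apply Corollary~\ref{cor:cell}, again in lockstep over all arcs.
\end{proof}

For a direct comparison with \cite[Theorem 11]{li}, we also give the count of arithmetic operations.

\begin{corollary}\label{cor:arith}
Let $p$ be given in the monomial basis, with $|p'|\le\mathcal L$ on $[-1,1]$ and $\mathcal L\ge1$. If each arithmetic operation, comparison and rounding has unit cost, the output of Theorem~\ref{thm:main} can be computed in $n\cdot\polylog(n+\log(\mathcal L/\epsilon))$ operations, root finding included.
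\end{corollary}
\begin{proof}
After subtracting $p(0)$ we have $|p|\le\mathcal L$ on $[-1,1]$, so Bernstein's inequality bounds the coefficients by $3^n\mathcal L$. We may therefore take $m=\Theta(n+\log(\mathcal L/\epsilon))$. Interpolation and batches of evaluations take $n\cdot\polylog n$ operations by subproduct trees \cite[Chapter 10]{vzgg}, which we use in place of (M). The factorizations take $n\cdot\polylog(nm)$ operations by (P). The number of batches and the remaining work per node are both $\polylog(nm)$.
\end{proof}

\begin{remark}[Optimality]\label{rem:lower}\normalfont
Consider $p=-2^{\tau-1}x^2+\sum_{j\text{ odd}}c_jB_j$, where each $c_j$ is a multiple of $4\epsilon$ in $[0,2^{\tau-1-5\lceil\log n\rceil})$. Since $|B_j''|\le n^4$, this polynomial is concave on $[-1,1]$. Its envelope is a single line of slope $\sum_jc_j$, and changing any one of the free bits changes that slope by at least $4\epsilon$. A deterministic algorithm that reports the slope within $\epsilon$ must therefore read at least $\frac n2(\tau+b-3-5\lceil\log n\rceil)$ bits. For $\tau+b\ge10\lceil\log n\rceil$ this is $\Omega(n(\tau+b))$, which matches Theorem~\ref{thm:main} up to logarithmic factors.
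\end{remark}

\section{Envelopes over Subintervals and Polynomial KANs}\label{sec:sub}

Li et al.\ point out that the roots of $p''$ can be reused when branching changes the interval, although their scan must then be run again. With the tree, all but $O(\log n)$ of the bitangents can be reused as well.

\begin{theorem}\label{thm:query}
After $\Ot(nm)$ bit operations of preprocessing, the following query can be answered in $\Ot(m\min(n,m))$ bit operations. The query consists of an interval $\cI=[l,u]\subseteq[-1,1]$ with $l,u\in\epsilon\Z$ and a point $x\in[l,u)$ of $O(m)$ bits. The answer consists of $\min_\cI p$ within $\epsilon$ and an affine function $\ell$ with
\[
\ell\le p\ \text{ on }\cI,\qquad\ell(x)\ge e_\cI p(x)-\epsilon,\qquad|\ell'-(e_\cI p)'(x)|\le\epsilon .
\]
Any $O(n)$ queries given together can be answered in $\Ot(nm)$ bit operations in total.
\end{theorem}
\begin{proof}
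As preprocessing, run Algorithm~\ref{alg:main} and keep the tree. Also store the local models of Lemma~\ref{lem:local} for $p,p',p''$, with $k=O(m)$ large enough for the evaluations in Algorithm~\ref{alg:bitan}. A single evaluation then costs $\Ot(m\min(n,m))$, by Horner's rule on the appropriate model.

Given $\cI$, intersect the arcs with it, and add the arcs $\{l\}$ and $\{u\}$ if these points are not yet covered. The result is a skeleton of $\cI$, because $l,u\in\mu\Z$ and neither the functions $\rho_A$ nor the gaps grow. Only its first and last arcs can be new. The others are consecutive arcs of the stored tree, so they are covered exactly by at most $2\lceil\log(N+1)\rceil$ stored subtrees. Join these subtrees and the new arcs from left to right, running Algorithm~\ref{alg:bitan} at each new node. The root has level at most $\lambda$, so Lemma~\ref{lem:assemble} applies.

One evaluation in \eqref{eq:gamma} gives a number $s$ within $\mu$ of $\gamma(x)$, and hence within $5\mu$ of $(e_\cI p)'(x)$. Lemmas~\ref{lem:descent} and~\ref{lem:assemble}(a) give a number $t$ with $|t-p_\cI^*(s)|\le3\mu$. Put $\ell(y)=sy-t-3\mu$. Then $\ell(y)\le sy-p_\cI^*(s)\le p(y)$ on $\cI$. The function $\sigma\mapsto\sigma x-p_\cI^*(\sigma)$ is $2$-Lipschitz, and it equals $e_\cI p(x)$ at $\sigma=(e_\cI p)'(x)$. Therefore
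\[
\ell(x)\ge sx-p_\cI^*(s)-6\mu\ge e_\cI p(x)-16\mu .
\]
The minimum of $p$ is $-p_\cI^*(0)$, and it is obtained in the same way as $t$.

A query uses $O(\log n\log^2(nm))$ evaluations and $\Ot(m)$ further work. This gives the bound for one query. Running $O(n)$ queries in lockstep gives the bound for a batch.
\end{proof}

The relaxation of a polynomial KAN in \cite[Section 4]{li} uses the minimum and maximum of each component to propagate bounds, and its convex and concave envelopes to form constraints. Suppose that each component $p$ is given as in Section~\ref{sec:assume}, scaled so that $[-1,1]$ contains the range of its argument at the root of the search. We apply Theorem~\ref{thm:query} to $p$ and $-p$, and round variable bounds outward to $\epsilon\Z$. After one nearly linear preprocessing step, each bound update and each valid cut at a branch-and-bound node costs $\Ot(m\min(n,m))$ per component. For fixed $\tau$ and $b$, this is polylogarithmic in the degree.

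\section{Exact Bitangents of Integer Polynomials}\label{sec:exact}

An approximation does not by itself decide whether two nearly collinear bitangents coincide. For integer polynomials we decide this with a separation bound. In this section $p\in\Z[x]$ has degree $n\ge3$ and $\|p\|_1\le2^\tau$ with $\tau\ge1$, and it is not normalized. We write $e=e_{[-1,1]}p$ and $T=\tau+\lceil\log n\rceil$.

Let $K_1<\dots<K_k$ be the components of $\{x\in(-1,1):p''(x)<0\}$. The intervals $I_0<\dots<I_k$ that remain in $[-1,1]$ are the convexity intervals of \cite{li}. A \emph{segment} is a maximal interval of positive length on which $e$ is affine, and a \emph{contact point} is a point where $e=p$.

The points $\pm1$ are contact points, and $e$ is affine on each component of $\{e<p\}$. Hence the ends of a segment are contact points. At an interior contact point, $e$ is differentiable, $e'=p'$ and $p''\ge0$. So each $K_j$ contains no contact point and lies in a segment. Conversely, on a segment $p-e$ is nonnegative, vanishes at both ends and is not identically zero, so the segment contains some $K_j$. Thus the segments correspond to the maximal runs $K_{i+1},\dots,K_j$ on which $e'$ takes a single value, and such a run gives the bitangent between $I_i$ and $I_j$.

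\begin{lemma}\label{lem:sep}
The slopes of two different segments differ by at least $2^{-O(n^3T)}$, with an effective absolute constant.
\end{lemma}
\begin{proof}
The integer polynomial
\[
G(x,y)=\frac{p(y)-p(x)-p'(x)(y-x)}{(y-x)^2}
\]
has total degree $n-2$, has degree $n-2$ in each variable with constant leading coefficient, and satisfies $\|G\|_1\le n^22^\tau$. We claim that the top-degree forms of $G(x,y)$ and $G(y,x)$ vanish together only at the origin. On the diagonal, both are nonzero multiples of $x^{n-2}$. Off the diagonal, a common zero satisfies $nx^{n-1}=ny^{n-1}=(y^n-x^n)/(y-x)$. The first equality makes the quotient equal to $x^{n-1}$, which forces $x=y=0$. Hence the two polynomials are coprime, and
\[
P(x)=G(x,1)\,G(x,-1)\,\operatorname{Res}_y\big(G(x,y),G(y,x)\big)
\]
is a nonzero integer polynomial. It has degree at most $n^2$, and the Sylvester determinant gives $\|P\|_1\le2^{O(nT)}$. Every end of a segment other than $\pm1$ is a root of $P$.

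Consider consecutive segments with slopes $s<s'$. Let $x$ be the right end of the first and $y$ the left end of the second. Then $s=p'(x)$, $s'=p'(y)$, $x<y$, and $p''\ge0$ on $[x,y]$. Both $x$ and $y$ are roots of $P$. So their degrees $d_x,d_y$ are at most $n^2$, and their Mahler measures $M_x,M_y$ are at most $2^{O(nT)}$.

We use two classical bounds. First, distinct roots of a squarefree integer polynomial of degree $d$ and measure $M$ are at least $d^{-(d+2)/2}M^{1-d}$ apart \cite{mahler}. Applied to the squarefree part of $P$, this gives $y-x\ge2^{-O(n^3T)}$. Second, if an integer polynomial $Q$ has degree at most $n$ in each variable and $Q(x,y)\ne0$, then Liouville's inequality \cite[Proposition 3.14]{wald} gives
\begin{equation}\label{eq:liouville}
|Q(x,y)|\ge\|Q\|_1^{-d_xd_y}\,M_x^{-nd_y}\,M_y^{-nd_x}.
\end{equation}
If $Q$ does not involve $y$, we may take $d_y=M_y=1$.

\textbf{Case 1:} $p''(x)>0$. By \eqref{eq:liouville}, $p''(x)\ge2^{-O(n^2T)}$. Since $|p'''|\le2^{O(T)}$, we have $p''\ge p''(x)/2$ on an initial part of $[x,y]$ of length at least $2^{-O(n^3T)}$. Integrating $p''$ over $[x,y]$ gives the bound.

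\textbf{Case 2:} $p''(x)=0$. Then $d_x\le n$ and $M_x\le2^{O(T)}$. Apply \eqref{eq:liouville} to $Q=p'(y)-p'(x)$. Each of the three factors is at least $2^{-O(n^3T)}$.
\end{proof}

\begin{theorem}\label{thm:exact}
In $\Ot(n^4\tau+nb)$ bit operations, a deterministic algorithm finds exactly the pairs $(I_i,I_j)$ that are joined by a segment of the envelope, and computes the coefficients of each of these bitangents within $2^{-b}$.
\end{theorem}
\begin{proof}
Isolate the real roots of $(x^2-1)p''$, which takes $\Ot(n^3+n^2\tau)$ bit operations \cite{msw}. Choose dyadic points of $O(nT)$ bits between them, and evaluate $p''$ exactly at these points, at cost $\Ot(n^3\tau)$. This identifies the $K_j$ and gives a point $x_j\in K_j$ for each $j$.

Let $\eta$ be the bound of Lemma~\ref{lem:sep}. Apply Theorem~\ref{thm:query} to the queries $([-1,1],x_j)$ with accuracy at most $\min\{\eta,2^{-b}\}/8$. We can take $m=O(n^3T+b)$, so the cost is as stated. Two computed slopes differ by at most $\eta/4$ if the true slopes are equal, and by at least $3\eta/4$ otherwise. This determines the runs. The line returned at any $x_j$ in a run approximates the corresponding bitangent in slope and in its value at $x_j$, and hence in both coefficients.
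\end{proof}

\section{Conclusions}\label{sec:conc}

The convex envelope of a univariate polynomial can be computed, with guaranteed convexity and certified error in value and slope, in time nearly linear in the size of the input. An approximate factorization of the second derivative provides cells on which bitangents converge quadratically, and a balanced tree allows the evaluations to be batched. The same tree handles changes of the interval with polylogarithmically many evaluations, and at higher precision it determines the exact structure of the envelope.

These are asymptotic results. We have not implemented the algorithm, and we do not claim a speedup at the degrees four to six used in the experiments of \cite{li}. It remains open whether a single subinterval query can be answered in $\Ot(m)$ bit operations, as it can on average within a batch, and whether exact ties between bitangents can be decided in less than $\Ot(n^4\tau)$.

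\end{document}
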